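\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb}

\newcommand{\eqdef}{\stackrel{\Delta}{=}}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{theo}{Theorem}
\newcommand{\bbe}{\boldsymbol{\beta}}
\newcommand{\wbbe}{\widehat{\boldsymbol{\beta}}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\beps}{\boldsymbol{\varepsilon}}
\newcommand{\ab}{\mathbf{A}}
\newcommand{\bg}{\mathbf{G}}
\newcommand{\wb}{\widehat{b}}
\newcommand{\wJ}{\widehat{J}}
\newcommand{\wM}{\widehat{M}}
\newcommand{\wT}{\widehat{T}}
\newcommand{\wI}{\widehat{I}}
\newcommand{\lopt}{\lambda_{\mathrm{opt}}}
\newenvironment{pv}{\textit{Proof}: }{\hfill$\rule{2.5mm}{2.5mm}$\par}

\begin{document}

\title{A short proof of the confidence bounds for sparse activity estimation in $\gamma$ spectrometry}
\author{Claude}
\date{Autonomous unpublished manuscript}
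\maketitle

\begin{abstract}
We consider the estimator of the activity of a radioactive source proposed by Sepulcre, Trigano and Ritov, which thresholds a non-negative LASSO fit of the detector signal. Their two main theorems compare it with the best estimate available on the sampling grid, with no incoherence assumption on the dictionary. We give a short proof of both inequalities. Perturbing the fit along one true pulse, or along one fitted pulse, gives two scalar inequalities. The pigeonhole principle then provides, for each arrival, a block which is both above the threshold and close to that arrival. The probabilities originally stated need corrections. They involve the random size of the LASSO support: we remove this term for all long enough records, and show by an example that such a restriction is necessary. In the second theorem we also correct a sign and restore a factor of two in the Poisson term.
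\end{abstract}

\section{Introduction}
\label{sec:introduction}

\IEEEPARstart{C}{ounting} the photons which reach a detector is the usual way to measure the activity of a radioactive source. The arrival times $T_n$ form a Poisson process of unknown intensity $\lambda$, and the detector delivers the shot noise
\begin{equation}
\label{eq:shot}
y(t)=\sum_{n\geq 1}E_n\Phi_n(t-T_n),
\end{equation}
where $E_n$ is the energy of the $n$-th photon and $\Phi_n$ is the shape of its pulse. At high rates the pulses pile up and can no longer be counted by inspection.

Sepulcre, Trigano and Ritov~\cite{str} separate the pulses by a non-negative LASSO~\cite{tib} (NNLASSO) on a dictionary of shifted shapes, followed by a thresholding step. They later extended the method to time-varying rates~\cite{tsr}. Neighboring shifts are strongly correlated, so the conditions for exact support recovery~\cite{wain} are not available. It is argued instead in~\cite[Prop.~2]{str} that every arrival lies near a selected time block and every selected block lies near an arrival. The confidence bounds~\cite[Thms.~1 and~2]{str} are deduced from this.

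The proof in~\cite{str} starts from a lemma comparing three norms on a block. It splits the optimality conditions into near and far contributions, and sums them over the random active set to control the $\ell_1$ norm of the solution on a whole window. A second summation and splitting give the converse. The spacing of the arrivals is handled through order statistics and volumes of simplices. We know of no other proof.

Our argument needs none of these computations. The correlation between a true pulse and the fit is large, and it is bounded by a sum of at most $2\tau-1$ products (correlation)$\,\times\,$(block weight), where $\tau$ is the pulse length. One product is therefore large. Both of its factors are bounded above, so both are large: the block is close to the arrival, and it is selected. The inequality which bounds the weights also excludes false detections, and the spacing of the arrivals follows from counting pairs.

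We take from~\cite{str} the idea of combining optimality with non-negative correlations, and the passage from neighborhoods to counting rates. The lower bound in~\eqref{eq:norm} below is a one-block instance of the self-regularizing property of Slawski and Hein~\cite{sh}, called the positive eigenvalue condition by Meinshausen~\cite{mein}. The pair count is the usual birthday bound. No result of these papers is assumed.

Section~\ref{sec:model} describes the model and the estimator, and Section~\ref{sec:results} states the results. Section~\ref{sec:applications} applies them to the constants of~\cite{str} and explains each correction. The proofs are in the appendices.

\section{Sparse regression model for activity estimation}
\label{sec:model}

\subsection{Model and assumptions}

The setting is that of~\cite{str}. The signal~\eqref{eq:shot} is sampled at $t_i=i\Delta t$, $0\leq i<N$, and $P_0$ is the set of the values $T_n/\Delta t$ rounded to the nearest integer. On $\mathbb{R}^N$ we use $\langle u,v\rangle\eqdef u^Tv/N$ and the associated norm $\|\cdot\|$.

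The dictionary is built from $p$ truncated gamma shapes $\Gamma_1,\ldots,\Gamma_p$. We only use that they are positive on $(0,\tau\Delta t]$ and zero elsewhere, for an integer $\tau\geq1$. The $k$-th \textit{time block} is the $N\times p$ matrix $\ab_k\eqdef[\Gamma_s(t_i-t_k)]_{i,s}$, whose columns are normalized to $\|\cdot\|=1$. As in~\cite{str}, all blocks are taken to have the same Gram matrix $\bg=\ab_k^T\ab_k/N$, which means that no pulse is cut by the end of the record. To make this convention exact, block indices, including those in $P_0$, range over $\{0,\ldots,N-1-\tau\}$.

With $\ab$ the concatenation of the blocks, we observe
\begin{equation}
\label{eq:model}
\mathbf{y}=\ab\bbe+\bdelta+\beps,\qquad \ab\bbe=\sum_{k\in P_0}\ab_k\bbe_k ,
\end{equation}
where $\bbe_k=0$ for $k\notin P_0$, and
\begin{equation}
\label{eq:energy}
\bbe_k\in\mathbb{R}_+^p,\qquad 0<E_{\min}\leq\|\ab_k\bbe_k\|\leq E_{\max}
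\end{equation}
for $k\in P_0$. The vector $\bdelta$ is the modeling error, and $\alpha\eqdef\|\bdelta\|$. The noise $\beps$ has iid $\mathcal{N}(0,\sigma^2)$ entries and is independent of the \textit{emission} $(P_0,\bbe,\bdelta)$. Probabilities are conditional on the emission, except in the first assertion of Theorem~\ref{th:two}.

\subsection{Notations}

Let $c(d)$ be the largest correlation between two shapes at lag $d\in\mathbb{Z}$:
$$
c(d)\eqdef\max_{s,s'}\frac1N\sum_{i\in\mathbb{Z}}\Gamma_s(i\Delta t)\,\Gamma_{s'}((i-d)\Delta t).
$$
Then $c$ is even, $0\leq c(d)\leq c(0)=1$, and $c(d)=0$ for $|d|\geq\tau$. We set
$$
\mathcal{G}\eqdef\sum_d c(d),\quad g\eqdef\min_{i,j}\bg(i,j),\quad h\eqdef g+\frac{1-g}{p},
$$
so that $0<g\leq h\leq1$. To a level $0<\rho\leq1$ we associate
\begin{align*}
\mathcal{T}_\rho(k)&\eqdef\{l\,;\ c(k-l)\geq\rho\},\\
a_\rho&\eqdef\max\{|d|\,;\ c(d)\geq\rho\},\\
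n_\rho&\eqdef|\{d\,;\ |d|\leq\tau,\ c(d)<\rho\}| .
\end{align*}
Writing $V_a(k)\eqdef[k-a,k+a]\cap\{0,\ldots,N-1\}$, we have $\mathcal{T}_\rho(k)\subset V_{a_\rho}(k)$ and $a_\rho<\tau$. A \textit{run} of a set $X$ of integers is a maximal interval contained in $X$, and $I(X)$ is the number of runs. Finally, with $\mathfrak{t}(x)\eqdef e^{-x^2/2}/(x\sqrt{2\pi})$, the Gaussian tail bound reads
\begin{equation}
\label{eq:tail}
\Pr(\langle u,\beps\rangle\geq x)<\mathfrak{t}(\sqrt{N}x/\sigma)
\end{equation}
for $x>0$ and any fixed $u$ with $\|u\|\leq1$.

\subsection{The estimation procedure}

Let $\wbbe$ be any minimizer of
\begin{equation}
\label{eq:lasso}
\tfrac12\|\mathbf{y}-\ab\mathbf{z}\|^2+r\|\mathbf{z}\|_1\quad\text{over }\mathbf{z}\geq0 .
\end{equation}
The \textit{weight} of block $k$ is $\wb_k\eqdef\|\wbbe_k\|_1$, and the set of selected blocks is $\wJ\eqdef\{k\,;\ \wb_k>\eta\}$. Let $m_1<\cdots<m_{\wM}$ be the first points of the runs of $\wJ$, and let $\wT_j\eqdef m_j\Delta t$. The estimator and its benchmark are
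$$
\widehat\lambda\eqdef\frac{\wM}{\wT_{\wM}},\qquad \lopt\eqdef\frac{|P_0|}{\Delta t\,\max P_0},
$$
where $P_0$ is assumed to contain a positive index.

\section{Theoretical results}
\label{sec:results}

We keep the tuning of~\cite{str}. With $\kappa\eqdef\sqrt{g}\,E_{\min}^2/E_{\max}$, it is
\begin{equation}
\label{eq:tuning}
\eta=\frac{\kappa}{4(2\tau+1)},\qquad r+\alpha<\frac{\kappa}{2},\qquad r>\alpha .
\end{equation}
The last condition is implicit in~\cite{str}, where $\mathfrak{t}$ is evaluated at $\sqrt{N}(r-\alpha)/\sigma$. The error probabilities are expressed through
\begin{gather*}
q_0\eqdef\mathfrak{t}\Bigl(\sqrt{N}\frac{\kappa}{4\sigma}\Bigr),\qquad
q_1\eqdef\mathfrak{t}\Bigl(\sqrt{N}\frac{r-\alpha}{\sigma}\Bigr),\\
q_2\eqdef\mathfrak{t}\Bigl(\sqrt{N}\frac{r-\alpha+h\eta/\tau}{\sigma}\Bigr).
\end{gather*}

\subsection{Approximation of the sparsity pattern}

Since $\sqrt{h}E_{\min}\geq\kappa$, the tuning~\eqref{eq:tuning} gives
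\begin{equation}
\label{eq:L}
L\eqdef\sqrt{h}E_{\min}-r-\alpha-\frac{\kappa}{4}>\frac{\kappa}{4}=(2\tau+1)\eta .
\end{equation}
We call two levels $\rho,\mu\in(0,1]$ \textit{admissible} if
\begin{equation}
\label{eq:levels}
\rho\leq\frac{h^{3/2}L}{(2\tau+1)\mathcal{G}E_{\max}},\qquad \mu\,n_\mu\leq\frac{h^{3/2}\eta}{E_{\max}} .
\end{equation}
Because $\mathcal{G}\leq2\tau$ and $n_\mu\leq2\tau$, the choice $\rho=\mu=h^{3/2}\eta/(2\tau E_{\max})$ is always admissible. It depends neither on $r$ nor on the emission.

\begin{prop}
\label{prop:pattern}
Assume~\eqref{eq:tuning} and let $\rho,\mu$ be admissible. For each $k\in P_0$,
\begin{equation}
\label{eq:miss}
\Pr\bigl(\wJ\cap\mathcal{T}_\rho(k)=\emptyset\bigr)<q_0+p(2\tau-1)q_1 .
\end{equation}
For each $k$ such that $P_0\cap\mathcal{T}_\mu(k)=\emptyset$,
\begin{equation}
\label{eq:false}
\Pr\bigl(k\in\wJ\,\bigr)<p\,q_2 .
\end{equation}
\end{prop}
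\begin{pv}
See Appendix~\ref{app:pattern}.
\end{pv}

In words, an arrival is unlikely to be missed, and a block far from all arrivals is unlikely to be selected. No separation of the arrivals is required.

\subsection{Confidence bounds for the counting rate}

Inequalities~\eqref{eq:one} and~\eqref{eq:two} below are those of Theorems~1 and~2 of~\cite{str}. We write $\wI\eqdef I\bigl(\bigcup_{j}V_{a_\mu}(m_j)\bigr)$.

\begin{theo}
\label{th:one}
Assume~\eqref{eq:tuning} and let $\rho,\mu$ be admissible. With probability greater than
$$
1-q_0-p(2\tau-1)q_1-Np\,q_2 ,
$$
the set $\wJ$ is not empty and
\begin{equation}
\label{eq:one_short}
\lopt\,\Delta t\,(\max\wJ+a_\rho)\geq\wI .
\end{equation}
Equivalently, whenever $\widehat\lambda$ is defined,
\begin{equation}
\label{eq:one}
\widehat\lambda-\lopt\leq\widehat\lambda\Biggl[1-\frac{\wT_{\wM}/\Delta t}{a_\rho+\max\wJ}\cdot\frac{\wI}{\wM}\Biggr].
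\end{equation}
\end{theo}
\begin{pv}
See Appendix~\ref{app:theorems}.
\end{pv}

For the opposite bound, distinct arrivals must be detected by distinct blocks. This is the only use of the Poisson assumption.

\begin{theo}
\label{th:two}
Fix $\rho\in(0,1]$. With probability at least $1-2(\lambda\Delta t)^2Na_\rho$, the points of $P_0$ are more than $2a_\rho$ apart. Given such an emission, under the assumptions of Theorem~\ref{th:one} and with probability greater than
$$
1-|P_0|\bigl[q_0+p(2\tau-1)q_1\bigr]-Np\,q_2 ,
$$
the set $\wJ$ is not empty and
\begin{equation}
\label{eq:two_short}
\lopt\,\Delta t\,(\max\wJ-a_\mu)\leq|\wJ| .
\end{equation}
Equivalently, whenever $\widehat\lambda$ is defined and $\max\wJ>a_\mu$,
\begin{equation}
\label{eq:two}
\widehat\lambda-\lopt\geq\widehat\lambda\Biggl[1-\frac{|\wJ|}{\wM}\cdot\frac{\wT_{\wM}/\Delta t}{\max\wJ-a_\mu}\Biggr].
\end{equation}
\end{theo}
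\begin{pv}
See Appendix~\ref{app:theorems}.
\end{pv}

\section{Applications}
\label{sec:applications}

This section compares our statements with those of~\cite{str}. The proofs do not depend on it.

\subsection{Results for the original constants}

\subsubsection{Levels}
The statements of~\cite{str} only assert that suitable $\rho,\mu\in[0,1]$ exist. At level zero the neighborhoods cover the whole record and~\eqref{eq:one} is trivial. We therefore compare with the positive levels constructed in~\cite[App.~C]{str}.

The level $\mu$ constructed there is the supremum of those satisfying $\mu n_\mu\leq g^{3/2}\eta/E_{\max}$. It is admissible, since $n_\mu$ is left-continuous and $g\leq h$. The level $\rho_r$ constructed there makes a quantity $C_{r,\rho}$ non-negative, which reads
$$
(2\tau+1)\mathcal{G}E_{\max}\,\rho_r\leq\sqrt{g}\,D/p,\qquad D\eqdef\kappa-r-\alpha .
$$
From $\kappa\leq\sqrt{g}E_{\min}$ and $D>\kappa/2$ we get
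$$
L\geq\sqrt{h/g}\,(D-\kappa/4)\geq\sqrt{h/g}\,D/2 .
$$
For $p\geq2$ we have $(ph)^2=(1+(p-1)g)^2\geq4(p-1)g\geq2pg$. Hence $h^{3/2}L\geq\sqrt{g}D/p$, and $\rho_r$ is admissible.

For $p=1$ we have $g=h=1$, and the same conclusion holds once $D$ is replaced by $D/2$ in $C_{r,\rho}$. This factor $1/2$ is present in the inequality of~\cite{str} from which $C_{r,\rho}$ is derived, but is dropped in its definition.

\subsubsection{Noise terms}
The failure probabilities stated in Theorems~1 and~2 of~\cite{str} are $Q$ and $(\lambda\Delta t)^2Na_\rho+|P_0|\,Q$, where
$$
Q\eqdef p\,q_0+\bigl(p(2\tau+1)+\|\wbbe\|_0\bigr)q_1 .
$$
In the second theorem the $q_1$ term is printed with the opposite sign. We read this as a misprint, since the stated probability could otherwise exceed one.

The quantity $Q$ is random. It comes from a union bound over the support of $\wbbe$, which itself depends on the noise. As $q_2\leq q_1$, our noise terms never exceed $Q$ and $|P_0|Q$ when $\|\wbbe\|_0$ is replaced by its deterministic bound $Np$. More is true if
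\begin{equation}
\label{eq:long}
N(r-\alpha)h\eta\geq\tau\sigma^2\log N ,
\end{equation}
which holds for all large $N$ when the other parameters are fixed. Indeed, $\mathfrak{t}(x+x')\leq e^{-xx'}\mathfrak{t}(x)$ for $x,x'>0$, so~\eqref{eq:long} gives $Nq_2\leq q_1$. Our noise terms are then at most
$$
q_0+2p\tau q_1\quad\text{and}\quad|P_0|(q_0+2p\tau q_1).
$$
These are smaller than $Q$ and $|P_0|Q$ \emph{whatever the value of} $\|\wbbe\|_0$. Section~\ref{sec:example} shows that the original bound can fail without~\eqref{eq:long}.

\subsubsection{Poisson term}
The proof in~\cite{str} needs the sets $V_{a_\rho}(k)$, $k\in P_0$, to be disjoint. This requires gaps larger than $2a_\rho$, whereas the stated term accounts only for gaps up to $a_\rho$. This is the origin of the factor $2$ in Theorem~\ref{th:two}.

Inequality~\eqref{eq:two} does not involve $\rho$, and~\eqref{eq:one} only weakens as $a_\rho$ grows. We thus obtain the stated term at any level whose radius is at least twice an admissible one. This covers the existential form of the statement in~\cite{str}, with level zero if necessary. At the particular level $\rho_r$ we do not prove the bound without the factor $2$, and neither does the argument of~\cite{str}.

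\subsection{An example with an orthonormal dictionary}
\label{sec:example}

Take $\tau=p=1$, so that $g=h=1$ and $\kappa=12\eta$. Let $N\to\infty$ through even values, with
$$
P_0=\{N/2\},\quad\alpha=0,\quad r=5\eta,\quad\frac{\sigma^2}{N}=\frac{24\eta^2}{\log N}.
$$
Then~\eqref{eq:tuning} holds. The columns of $\ab$ are orthonormal, so $\wb_k=(\bbe_k+Z_k-r)_+$, where the $Z_k=\langle\ab_k,\beps\rangle$ are iid $\mathcal{N}(0,\sigma^2/N)$. For fixed $x>0$, both $\Pr(Z_k>x\eta)$ and $\mathfrak{t}(\sqrt{N}x\eta/\sigma)$ equal $N^{-x^2/48+o(1)}$. In particular $q_0\to0$ and $q_1=N^{-25/48+o(1)}$. Since $\mathbb{E}\|\wbbe\|_0\leq1+Nq_1$, it follows that $Q\to0$ in mean.

On the other hand, all positive levels have radius zero. Hence $\wI=\wM$, and~\eqref{eq:one_short} forces $\wM\leq2$. There are $N/2-2$ disjoint pairs of blocks $\{2j,2j+1\}$ which avoid $P_0$. Each pair, independently, starts a run of $\wJ$ at $2j+1$ with probability
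$$
\Pr(Z_{2j}\leq6\eta<Z_{2j+1})=N^{-3/4+o(1)} .
$$
So $\wM\to\infty$ in probability, and~\eqref{eq:one} fails with probability tending to one.

The failure bound $Q$ is therefore wrong here for all positive levels, whether $\|\wbbe\|_0$ stands for its observed value or for its mean. In this example the left side of~\eqref{eq:long} is $5/24$ times the right side. For this dictionary, condition~\eqref{eq:long} is thus sharp up to a constant.

\section{Conclusion}

The confidence bounds of Sepulcre, Trigano and Ritov follow from two scalar inequalities on the block weights and the pigeonhole principle. The argument gives explicit levels, and error probabilities which do not depend on the fitted support. It applies to any dictionary of shifted positive pulses with a common finite support.

\appendices

\section{Technical lemma}
\label{app:lemma}

Let $Z_k$ be the largest of the $p$ entries of $\ab_k^T\beps/N$. For $k\in P_0$, let $b_k\eqdef\|\bbe_k\|_1$ and $\zeta_k\eqdef\langle\ab_k\bbe_k/b_k,\beps\rangle$.

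\begin{lem}
\label{lem:two}
If $k\in P_0$, then
\begin{equation}
\label{eq:lower}
\sum_l c(k-l)\,\wb_l\geq\sqrt{h}E_{\min}-r-\alpha+\zeta_k .
\end{equation}
If $\wb_k>0$, then
\begin{equation}
\label{eq:upper}
h\,\wb_k\leq\frac{E_{\max}}{\sqrt{h}}\sum_{l\in P_0}c(k-l)-(r-\alpha)+Z_k .
\end{equation}
\end{lem}

\begin{pv}
Let $u=\ab_kx$ with $x\geq0$ and $\|x\|_1=1$. This is a convex combination of unit columns, and $\bg$ has unit diagonal, so
\begin{equation}
\label{eq:norm}
1\geq\|u\|^2=x^T\bg x\geq g+(1-g)\|x\|_2^2\geq h .
\end{equation}
Moreover $|\langle u,\bdelta\rangle|\leq\alpha$, $\langle u,\beps\rangle\leq Z_k$, and
\begin{equation}
\label{eq:corr}
0\leq\langle u,\ab_lz\rangle\leq c(k-l)\|z\|_1\quad\text{for all }l\text{ and }z\geq0 .
\end{equation}
Adding $tx$ to $\wbbe_k$, with $t\geq0$, cannot decrease~\eqref{eq:lasso}. Differentiating at $t=0$ gives
\begin{equation}
\label{eq:opt}
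\langle u,\ab\wbbe\rangle\geq\langle u,\ab\bbe\rangle+\langle u,\bdelta+\beps\rangle-r .
\end{equation}

For $k\in P_0$, take $x=\bbe_k/b_k$. By~\eqref{eq:energy}, $b_k\|u\|$ lies in $[E_{\min},E_{\max}]$. With~\eqref{eq:norm} and~\eqref{eq:corr}, this gives
$$
b_k\leq E_{\max}/\sqrt{h},\qquad\langle u,\ab\bbe\rangle\geq b_k\|u\|^2\geq\sqrt{h}E_{\min}.
$$
Bounding the left side of~\eqref{eq:opt} by~\eqref{eq:corr} yields~\eqref{eq:lower}.

For $\wb_k>0$, take $x=\wbbe_k/\wb_k$. Small negative values of $t$ are now feasible too, so~\eqref{eq:opt} is an equality. Its left side is at least $\wb_k\|u\|^2\geq h\wb_k$. On its right side, $\langle u,\ab\bbe\rangle\leq\sum_{l\in P_0}c(k-l)b_l$, and $b_l\leq E_{\max}/\sqrt{h}$. This yields~\eqref{eq:upper}.
\end{pv}

\section{Proof of Proposition~\ref{prop:pattern}}
\label{app:pattern}

Let $k\in P_0$. By~\eqref{eq:tail}, outside an event of probability less than $q_0+p(2\tau-1)q_1$ we have
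$$
\zeta_k\geq-\kappa/4,\qquad Z_l\leq r-\alpha\ \text{ for all }|l-k|<\tau .
$$
The sum in~\eqref{eq:lower} is then at least $L$. It has at most $2\tau-1$ non-zero terms, so some $m$ with $|m-k|<\tau$ satisfies
\begin{equation}
\label{eq:pigeon}
c(k-m)\,\wb_m>\frac{L}{2\tau+1}>\eta .
\end{equation}
Since $c\leq1$, we get $m\in\wJ$. Since $Z_m\leq r-\alpha$, inequality~\eqref{eq:upper} gives $\wb_m\leq\mathcal{G}E_{\max}/h^{3/2}$. Then~\eqref{eq:pigeon} and~\eqref{eq:levels} give $c(k-m)\geq\rho$. This proves~\eqref{eq:miss}.

Now suppose that $P_0\cap\mathcal{T}_\mu(k)=\emptyset$. Every term of the sum in~\eqref{eq:upper} is less than $\mu$. At most $n_\mu-2$ terms are non-zero, because $c(\pm\tau)=0$, and $n_\mu-2\leq(1-1/\tau)n_\mu$, because $n_\mu\leq2\tau$. If $k\in\wJ$, then~\eqref{eq:upper} and~\eqref{eq:levels} give
$$
h\eta\leq(1-1/\tau)h\eta-(r-\alpha)+Z_k ,
$$
that is, $Z_k\geq r-\alpha+h\eta/\tau$. By~\eqref{eq:tail} this has probability less than $p\,q_2$, which proves~\eqref{eq:false}.

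\section{Proofs of Theorem~\ref{th:one} and Theorem~\ref{th:two}}
\label{app:theorems}

Sum~\eqref{eq:false} over the at most $N$ indices to which it applies. Outside an event of probability at most $Np\,q_2$,
\begin{equation}
\label{eq:nofalse}
P_0\cap V_{a_\mu}(m)\neq\emptyset\quad\text{for all }m\in\wJ .
\end{equation}

For Theorem~\ref{th:one}, exclude also the event in~\eqref{eq:miss} for $k=\max P_0$. Then $\wJ\neq\emptyset$ and $\max P_0\leq\max\wJ+a_\rho$. By~\eqref{eq:nofalse}, each run of $\bigcup_jV_{a_\mu}(m_j)$ contains a point of $P_0$. Hence
$$
\wI\leq|P_0|=\lopt\Delta t\max P_0\leq\lopt\Delta t\,(\max\wJ+a_\rho),
$$
which is~\eqref{eq:one_short}.

For Theorem~\ref{th:two}, two given indices both belong to $P_0$ only if two disjoint intervals of length at most $\Delta t$ each contain an arrival. This has probability at most $(\lambda\Delta t)^2$. At most $2Na_\rho$ pairs of indices are within distance $2a_\rho$, which proves the first assertion.

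Given an emission with no such pair, assume~\eqref{eq:nofalse} and exclude the event in~\eqref{eq:miss} for every $k\in P_0$. The sets $V_{a_\rho}(k)$, $k\in P_0$, are disjoint and each meets $\wJ$, so $|P_0|\leq|\wJ|$. By~\eqref{eq:nofalse}, $\max\wJ-a_\mu\leq\max P_0$. Hence
$$
\lopt\Delta t\,(\max\wJ-a_\mu)\leq|P_0|\leq|\wJ| ,
$$
which is~\eqref{eq:two_short}.

Finally, $\widehat\lambda\,\wT_{\wM}/\wM=1$, so~\eqref{eq:one} and~\eqref{eq:two} are rearrangements of~\eqref{eq:one_short} and~\eqref{eq:two_short}.

\end{document}
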